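# Sharp Sample Complexity of Latent Graphical Models on Convolutional Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential local learning of Park, Yang and Shin recovers a latent graphical model (GM) by passing exact marginals from one small part of the graph to the next. One of its main applications is the graph of a convolutional restricted Boltzmann machine (CRBM). We show that this guarantee has no polynomial-sample version, for their algorithm or any other. With $N\times M$ visible nodes, $N\le M$, a $2\times2$ filter and edge weights of magnitude in $[a,b]$, the number of samples needed for accuracy $\varepsilon$ is, up to a constant factor,
$$\left(\frac{\sinh 2b}{\sinh 2a}\right)^{2M}\frac{\log N}{\varepsilon^2}.$$
The lower bound holds for attractive models at arbitrarily high temperature, although the graph is known and every neighbor of a latent node is visible. For every larger filter, the answer is $\log(NM)/\varepsilon^2$. We also prove that no choice of local subroutines removes the need for linearly many iterations.

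## 1 Introduction

Graphical models (GM) describe a joint distribution through interactions along the edges of a graph. If all variables are observed and the degrees and weights are bounded, logarithmically many samples determine every parameter to constant accuracy. With latent variables, even the exact visible distribution may fail to determine the parameters.

The method of moments resolves this problem for certain local structures [1, 7]. Park, Yang and Shin [14] extended its reach by applying such local algorithms repeatedly, each step using marginals recovered in earlier steps. Their Lemmas 7 and 8 treat the graph of a convolutional restricted Boltzmann machine (CRBM) [10] with any filter of size at least $2\times 2$. These results assume exact marginals. They leave open how sampling errors accumulate over many steps, and whether a better method could avoid the accumulation.

**Contribution.** We determine how far the CRBM guarantee of [14] can be improved in terms of samples and iterations.

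Our main result, Theorem 7, gives the minimax sample complexity up to a constant factor for every filter size. For the $2\times2$ filter, which is the example worked out in [14], it is exponential in the longer side of the image. On a two-row image it is therefore exponential in the number of nodes. For all larger filters it is logarithmic.

The lower bound comes from an explicit family of models in which the filters turn into their mirror images across a wall. Moving the wall changes the visible interactions only at the two ends of a row, and only by an exponentially small amount. The upper bound shows that nothing worse can happen, even with signed weights and external fields.

Using the same family, we show that the linear iteration count of [14] on two-row images is optimal for all local subroutines (Theorem 8). We also show that ill-conditioning is typical at zero field: with independent random weights, the Fisher information has an eigenvalue $\exp(-\Omega(\sqrt M))$ (Theorem 9).

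As in [14], every edge carries its own parameter. Our lower bounds do not apply if all filters are known to be equal.

**Related works.** Bresler, Koehler and Moitra [5] learn the visible Markov random field of a bounded-degree ferromagnetic restricted Boltzmann machine from logarithmically many samples; see also [9]. These works do not estimate the weights, which are not identifiable in general. Our hard instances lie in the class of [5] and are identifiable, so identifiability does not close the gap between the two tasks.

Latent structure can be recovered efficiently when latent nodes are well separated [6], or under large girth and correlation decay [2]. The hardness results of [4, 5] are computational and concern unknown graphs. Exponential instability is known for mixtures with many overlapping components [13], and for inverse boundary problems, where the unknowns lie far from the measurements [12]. In our example, all degrees are at most four and all neighbors of latent nodes are observed. We know of no earlier superpolynomial sample lower bound for an identifiable GM of this kind.

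Several of our tools are classical. The deformation behind the lower bound is a form of the star–triangle argument that moves an edge along a row of the square lattice [3]. Identity (7) is the free-fermion condition [8]. Lemma 3 is a stable form of the usual diagonalization argument for tensors [11]. The idea of working inward from the boundary is from [14].

## 2 Preliminaries

### 2.1 CRBM and Parameter Learning

Fix a filter size $n\times m$ with $2\le n\le m$, and let $N\ge n$, $M\ge m$. The visible nodes are $O=[N]\times[M]$. For each $n\times m$ window $W_u\subset O$ there is a latent node $u$ adjacent to all of $W_u$; thus the stride is one. We index $u$ by the upper left corner of its window. For the $2\times2$ filter, the resulting graph $G=(V,E)$ is a rotated square lattice in which one color class is latent.

The joint distribution on $x\in\{\pm1\}^V$ is
$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{(u,i)\in E}\beta_{ui}x_ux_i+\sum_{v\in V}\gamma_vx_v\Big),\qquad \theta=(\beta,\gamma).$$
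The $\{0,1\}$ convention of [14] differs by a linear change of parameters with bounded distortion. We call $\theta$ *attractive* if all weights $\beta_{ui}$ are positive.

**Assumption 1 (Bounded).** For fixed $0<a<b$ and $g\ge0$, all weights satisfy $a\le|\beta_{ui}|\le b$ and all fields satisfy $|\gamma_v|\le g$.

Let $\Theta$ be the set of such parameters, and put
$$\rho=\left(\frac{\sinh2b}{\sinh2a}\right)^2>1.$$
Unless stated otherwise, the positive constants $c,C,\dots$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $a,b,g,n,m$.

*Flipping* a latent node $u$ negates $\gamma_u$ and all $\beta_{ui}$, and preserves the visible distribution. Let $d(\theta,\theta')$ be the $\ell_\infty$ distance minimized over flips.

**Definition 1 (Sample Complexity).** $T^*(\varepsilon)$ is the least $T$ for which some estimator, given $T$ independent samples of $x_O$, achieves $d(\hat\theta,\theta)\le\varepsilon$ with probability at least $3/4$ for every $\theta\in\Theta$.

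Summing out the latent nodes gives $\mathbb P_\theta(x_O)\propto e^{F(x_O)}$, where the *potential* is
$$F=\sum_{i\in O}\gamma_ix_i+\sum_uf_u,\qquad f_u=\log\cosh\Big(\gamma_u+\sum_{i\in W_u}\beta_{ui}x_i\Big).$$
With $x^S=\prod_{i\in S}x_i$, expand $F=\sum_SF_Sx^S$ and $f_u=\sum_{S\subset W_u}J^u_Sx^S$. The following two standard facts relate samples to potentials.

**Lemma 1.** *For each nonempty subset $S$ of a window, there is an estimate $\hat F_S$ from $T$ samples such that $\mathbb P(|\hat F_S-F_S|>\eta)\le Ce^{-cT\eta^2}$ for all $\eta>0$ and $\theta\in\Theta$.*

**Lemma 2.** *Suppose that $R\ge2$ parameters have potentials that differ pairwise by at most $\delta$ in the supremum norm. A test that identifies each of them with probability at least $3/4$ needs at least $(\log R)/(2\delta^2)$ samples.*

Both are proved in Appendix A.

### 2.2 Stable Tensor Decomposition

We need a quantitative version of the uniqueness of rank-two decompositions.

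**Lemma 3.** *Fix $D\ge3$, $\tau\in\{\pm1\}$ and $\Gamma\ge1$. On $\{\pm1\}^D$, consider functions*
$$H(y)=\mu\, e^{\sum_j\lambda_jy_j}\big(e^{z(y)}+\tau e^{-z(y)}\big),\qquad z(y)=z_0+\sum_{j=1}^Dz_jy_j,$$
*where all parameters have magnitude at most $\Gamma$, and $|\mu|,|z_1|,\dots,|z_D|\ge1/\Gamma$. If two such functions differ by at most $\delta$ everywhere, then their vectors $(z_0,\dots,z_D)$ agree within $C(D,\Gamma)\,\delta$, up to a common sign.*

The proof is in Appendix B.

## 3 Walls and Error Transfer

This section concerns the $2\times2$ filter. We show that a latent node can amplify an error by the factor $\rho$ and, to first order, by no more.

### 3.1 Key Ideas

A set containing two opposite corners of $W_u$ lies in no other window, so its coefficient $J^u_S=F_S$ is observable. A side of $W_u$, on the other hand, is shared with the neighboring window unless it lies on the boundary of the image. For such a side we observe only the sum of two coefficients. We will move interaction between neighbors while keeping these sums fixed.

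Consider one row of latent nodes $u_k=(p,k)$, $1\le k\le M-1$. Let
$$s_k=\tfrac12\big(x_{(p,k)}+x_{(p+1,k)}\big)\in\{-1,0,1\}.$$
Give $u_k$ zero field, weight $\ell_k$ on its two left edges, and weight $r_k$ on its two right edges. Put
$$A=\cosh^22a,\quad B=\cosh^22b,\quad \chi=\tanh2a\,\tanh2b,\quad \varphi(z)=\frac{A+B\rho^z}{1+\rho^z}.$$

**Definition 2 (Wall).** The row has a *wall at* $\kappa\in\mathbb R$ if its weights are positive and
$$\cosh^22\ell_k=\varphi(k-\kappa),\qquad \cosh^22r_k=\frac{AB}{\varphi(k+1-\kappa)}.$$

Since $\varphi$ increases from $A$ to $B$, all these weights lie in $(a,b)$. The pair $(\ell_k,r_k)$ is close to $(a,b)$ far to the left of $\kappa$, and close to $(b,a)$ far to the right.

**Proposition 4.** *For a wall at $\kappa$,*
$$e^{f_{u_k}}=(\cosh2\ell_k)^{s_k^2}(\cosh2r_k)^{s_{k+1}^2}(1+\chi s_ks_{k+1}).\tag{1}$$
*Consequently, for a function $\Phi$ that does not depend on $\kappa$,*
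$$\sum_{k=1}^{M-1}f_{u_k}=\frac{s_1^2}{2}\log\varphi(1-\kappa)-\frac{s_M^2}{2}\log\varphi(M-\kappa)+\Phi(s_1,\dots,s_M).\tag{2}$$

The proof is in Appendix C. Thus the position of the wall enters the potential only through the first and last columns.

### 3.2 Fields and Signs

A matching upper bound must allow unequal weights, arbitrary signs and nonzero fields. Label a window so that $\{1,2\}$ and $\{3,4\}$ are opposite sides.

**Proposition 5.** *Let $J,J'$ be the coefficients of a latent node $u$ under $\theta,\theta'\in\Theta$. Suppose $|J_S-J'_S|\le\eta$ whenever $|S|\ge3$. Put $\Delta=|J_{12}-J'_{12}|$ and $\Delta^*=|J_{34}-J'_{34}|$. Then*
$$\Delta^*\le\rho\Delta+C(\Delta^2+\eta),\tag{3}$$
$$\sinh^2(2\gamma_u)\,\Delta^*\le C(\Delta^2+\eta).\tag{4}$$

The proof is in Appendix D. The exact coefficient $\rho$ in (3) matters because the inequality will be iterated about $M/2$ times.

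## 4 Sample Complexity

### 4.1 Example

Take the $2\times2$ filter with $N\le M$. Place the walls of all rows at $M/3$ in one model, and at $2M/3$ in another. The two models differ by more than $(b-a)/2$ on a fraction $1/3-O(1/M)$ of all edges. By (2), their potentials differ by only $O(N\rho^{-M/3})$. Lemma 2 shows that telling them apart takes at least $c\rho^{2M/3}/N^2$ samples. Hence the difficulty is not confined to a few edges or to high accuracy.

### 4.2 Estimator Design

Errors made near the boundary are amplified the most, so we demand more accuracy there. Let $\delta>0$. For the $2\times2$ filter and $u=(p,k)$, put $\bar p=\min(p,N-p)$, $\bar k=\min(k,M-k)$ and
$$\eta_u=\delta\min\big(\rho^{(\bar k-M)/2},\ \rho^{(\bar p-N)/2}\big).$$
For every larger filter, put $\eta_u=\delta$.

The estimator returns any $\theta'\in\Theta$ whose potential satisfies $|F'_S-\hat F_S|\le\eta_u/2$ for all $u$ and all nonempty $S\subset W_u$. If there is none, its output is arbitrary. We make no claim about its running time.

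**Proposition 6.** *Let $\theta,\theta'\in\Theta$ and $\delta\le c$. If $|F_S-F'_S|\le\eta_u$ for all $u$ and all nonempty $S\subset W_u$, then $d(\theta,\theta')\le C\delta$.*

The proof is in Appendix E. Letting $\delta\to0$ shows that every $\theta\in\Theta$ is identifiable up to flips. We can now state the main result.

**Theorem 7.** *There is a constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *For the $2\times2$ filter and $2\le N\le M$,*
$$T^*(\varepsilon)\asymp\frac{\rho^M\log N}{\varepsilon^2}.$$
2. *For every larger filter,*
$$T^*(\varepsilon)\asymp\frac{\log(NM)}{\varepsilon^2}.$$

*Both lower bounds hold already for attractive models with zero latent fields and any prescribed visible fields in $[-g,g]$.*

The proof is in Appendix F. Since $a<b$ are arbitrary, the exponential bound holds at arbitrarily high temperature. For $N=2$ we have $|V|=3M-1$, so $e^{\Omega(|V|)}$ samples are necessary.

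The hard instances meet the hypotheses of [14]. They are faithful and label-consistent because they are attractive. With positive visible fields, they also satisfy the requirement that no spin be exactly unbiased.

## 5 Further Consequences

We keep the $2\times2$ filter throughout this section.

**Number of iterations.** On the $2\times M$ image, [14, Lemma 8] recovers all pairwise marginals in $4M$ iterations. That framework accepts arbitrary local subroutines, so one may ask whether better ones would reduce the count.

Call a parameter *positive* if it is attractive and its fields are nonnegative and not all zero. Assumption 1 is not imposed here, as it is not in [14].

**Definition 3 (Local Scheme).** A *local scheme of width $w$* is a sequence $\sigma_0\subset\sigma_1\subset\cdots$ of families of subsets of $V$, with $\sigma_0\subset2^O$, such that each $U\in\sigma_{t+1}\setminus\sigma_t$ has the following properties.

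- Its size is at most $w$.
- Any two positive parameters with the same marginals on $U\cap S$ for all $S\in\sigma_t$ have the same marginal on $U$, up to flips.

A step of [14, Algorithm 1] conditions on at most $K$ nodes and runs a subroutine on at most $L$ others, using only marginals on these nodes. With any correct subroutines, that algorithm is therefore a local scheme of width $K+L$.

**Theorem 8.** *On the $2\times M$ image, a local scheme of width $w$ needs at least $\lfloor M/2\rfloor/(w+1)$ iterations before every latent node belongs to a recovered set.*

The proof is in Appendix G.

**Random weights.** Let $I(\theta)$ be the Fisher information of one visible sample with respect to $\beta$, that is, the covariance matrix of $\nabla_\beta F$.

**Theorem 9.** *Let all fields be zero, and draw the weights independently from a distribution on $[a,b]$ that is not a point mass. For each $\delta>0$ there is $c>0$, depending on $\delta$ and this distribution, such that for all large $M$ and all $N\ge2$,*
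$$\lambda_{\min}(I(\theta))\le e^{-c\sqrt M}$$
*with probability at least $1-\delta$.*

The proof is in Appendix H. By the Cramér–Rao inequality, some unit linear combination of the weights then has variance at least $e^{c\sqrt M}/T$ under every locally unbiased estimator.

**Biased latent nodes.** The exponential bound does require latent fields at or near zero, as in the zero-field Ising model.

**Lemma 10.** *Fix $0<g_0\le g$, and restrict $\Theta$ by requiring $|\gamma_u|\ge g_0$ at every latent node. Then $T^*(\varepsilon)\asymp\log(NM)/\varepsilon^2$ for small $\varepsilon$, with constants that also depend on $g_0$.*

The proof is in Appendix I.

## 6 Conclusion

We determined the sample complexity of the stride-one convolutional models covered by sequential local learning. For the $2\times2$ filter, errors grow by the factor $(\sinh2b/\sinh2a)^2$ per latent node in the worst case, and no estimator avoids this growth. For larger filters, each latent node can be recovered from its own neighborhood. It remains open to characterize the graphs on which sequential recovery is stable.

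## A Proofs of Lemmas 1 and 2

For Lemma 1, pick $i\in S$, and let $X$ be the set of other visible nodes that share a window with $i$. Then $|X|<4nm$. The conditional law of $x_i$ given all other visible spins depends only on $x_X$, so
$$\frac12\log\frac{\mathbb P(x_i=1,x_X)}{\mathbb P(x_i=-1,x_X)}=\sum_{S'\ni i}F_{S'}\,x^{S'\setminus\{i\}}.$$
Thus $F_S$ is a fixed linear combination of the log-probabilities of the configurations of $X\cup\{i\}$.

Each value of a spin has conditional probability at least $c$ given any other spins. By the chain rule, the configurations of $X\cup\{i\}$ have probability at least a constant $c_0$. Substitute their empirical frequencies, truncated below at $c_0$. The logarithm is Lipschitz on $[c_0,1]$, so Hoeffding's inequality gives the claim.

For Lemma 2, let $\mathbb P,\mathbb P'$ be two of the visible distributions, and put $\psi(t)=\log\mathbb E_{\mathbb P}\,e^{t(F'-F)}$. The derivative $\psi''(t)$ is a variance of $F'-F$, so it is at most $\delta^2$. Hence
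$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\psi'(1)-\psi(1)=\int_0^1t\,\psi''(t)\,dt\le\delta^2/2.$$
For $R\ge4$, Fano's inequality gives $T\delta^2/2\ge\frac34\log R-\log2\ge\frac14\log R$. For $R\le3$, two of the sample distributions are at total variation distance at least $1/2$. Pinsker's inequality then gives $T\delta^2/2\ge\frac12\ge\frac14\log R$. ∎

## B Proof of Lemma 3

Constants here depend on $D$ and $\Gamma$. We may assume that $\delta$ is small, since otherwise the claim follows from boundedness.

Fix distinct coordinates $i,i',j$, and fix the values of all other coordinates. Let $H_\pm$ be the $2\times2$ matrix of values of $H$ at $y_j=\pm1$, with rows indexed by $y_i$ and columns by $y_{i'}$. Then
$$H_\pm=U_i\Lambda_\pm U_{i'}^{\top},$$
where $U_i$ has columns $(e^{(\lambda_i+z_i)y})_{y=\pm1}$ and $(e^{(\lambda_i-z_i)y})_{y=\pm1}$, and $\Lambda_\pm$ is diagonal. All these matrices are bounded and have bounded inverses, since $|\det U_i|=2|\sinh2z_i|$ and $|\mu|\ge1/\Gamma$.

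The eigenvalues of $H_+H_-^{-1}$ are $e^{2(\lambda_j\pm|z_j|)}$, and they are separated by a constant. By the quadratic formula, they change by $O(\delta)$ when $H$ is replaced by the second function $H'$. Hence, for every $j\ge1$, both $\lambda_j$ and $|z_j|$ change by $O(\delta)$.

Now consider the functions
$$y\mapsto\exp\Big(\sum_j(\lambda_j+\xi_j|z_j|)y_j\Big),\qquad \xi\in\{\pm1\}^D.$$
They form a basis whose matrix is $U_1\otimes\cdots\otimes U_D$, up to the order of columns. This matrix has bounded inverse and changes by $O(\delta)$. So the coordinates of $H$ and $H'$ in their respective bases differ by $O(\delta)$.

The function $H$ has exactly two nonzero coordinates: $\mu e^{z_0}$ at $\xi=(\operatorname{sign}z_j)_j$, and $\tau\mu e^{-z_0}$ at $-\xi$. Both are bounded away from zero, and the same holds for $H'$. For small $\delta$ the two supports therefore coincide. Thus $\operatorname{sign}z'_j=\omega\operatorname{sign}z_j$ for all $j\ge1$ and a single sign $\omega$. Comparing the absolute ratios of the two coordinates gives $z_0'=\omega z_0+O(\delta)$. ∎

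## C Proof of Proposition 4

We use the identity
$$\cosh(X+Y)=\cosh X\cosh Y\,(1+\tanh X\tanh Y)\tag{5}$$
with $X=2\ell_ks_k$ and $Y=2r_ks_{k+1}$. Since $s_k,s_{k+1}\in\{-1,0,1\}$, it gives (1) with $\tanh2\ell_k\tanh2r_k$ in place of $\chi$.

Put $t=\rho^{k-\kappa}$, and note that $B-1=\rho(A-1)$. Then
$$\tanh^22\ell_k=1-\frac{1+t}{A+Bt}=\frac{(A-1)(1+\rho t)}{A+Bt},$$
$$\tanh^22r_k=1-\frac{A+B\rho t}{AB(1+\rho t)}=\frac{(B-1)(A+Bt)}{AB(1+\rho t)}.$$
The product is $(A-1)(B-1)/(AB)=\chi^2$, which proves (1).

By Definition 2, $\cosh2r_{k-1}\cosh2\ell_k=\sqrt{AB}$. Summing the logarithms of (1) therefore gives (2), with
$$\Phi=\frac{\log(AB)}2\sum_{k=2}^Ms_k^2+\sum_{k=1}^{M-1}\log(1+\chi s_ks_{k+1}).\qquad∎$$

## D Proof of Proposition 5

For a quantity $Y$, write $[Y]$ for its change between the two parameters. All coefficients are bounded, so we may assume $\eta\le C$.

**Zero field.** Let $\alpha\in\mathbb R^4$ with $|\alpha_i|\le b+g$. Let $j,j^*,q$ be the coefficients of $x_1x_2$, $x_3x_4$ and $x_1x_2x_3x_4$ in $\log\cosh(\sum_i\alpha_ix_i)$.

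Average this function over the four configurations with $x_1x_2=\xi$ and $x_3x_4=\zeta$, and use $2\cosh(X+Y)\cosh(X-Y)=\cosh2X+\cosh2Y$. We obtain
$$e^{2(\xi j+\zeta j^*+\xi\zeta q)}=\nu\big(\cosh2(\alpha_1+\xi\alpha_2)+\cosh2(\alpha_3+\zeta\alpha_4)\big),\tag{6}$$
where $\nu\asymp1$ does not depend on $\xi,\zeta$. Define
$$\Psi(j,j^*,q)=\sum_{\xi,\zeta=\pm1}\xi\zeta\, e^{2(\xi j+\zeta j^*+\xi\zeta q)}.$$
By (6), $\Psi(j,j^*,q)=0$. This says $e^{2q}\cosh2(j+j^*)=e^{-2q}\cosh2(j-j^*)$, or equivalently
$$\tanh2j\,\tanh2j^*=-\tanh2q.\tag{7}$$

If $|\alpha_1|,|\alpha_2|\ge a$, then $\cosh2(\alpha_1+\alpha_2)$ and $\cosh2(\alpha_1-\alpha_2)$ differ by at least $c$. Dividing the product of (6) over $\zeta$ at $\xi=1$ by the same product at $\xi=-1$ shows that $|j|\ge c$. For two such vectors $\alpha$, (7) thus implies
$$|[j^*]|\le C\big(|[j]|+|[q]|\big).\tag{8}$$
If instead both vectors satisfy $|\alpha_3|,|\alpha_4|\ge a$, then (8) holds with $j$ and $j^*$ exchanged.

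At the point $(j,j^*,q)$, (6) also gives
$$\partial_j\Psi=8\nu\sinh2\alpha_3\sinh2\alpha_4,\qquad \partial_{j^*}\Psi=8\nu\sinh2\alpha_1\sinh2\alpha_2.$$
Since $\Psi$ is smooth and vanishes for both vectors, Taylor's theorem yields
$$\sinh2\alpha_3\sinh2\alpha_4\,[j]+\sinh2\alpha_1\sinh2\alpha_2\,[j^*]=O\big(|[q]|+[j]^2+[j^*]^2\big).\tag{9}$$

**Absorbing the field.** Write $\beta_i=\beta_{ui}$, $\gamma=\gamma_u$ and $h_i=\sinh2\beta_i$. For $x_0=\pm1$, evenness of $\cosh$ gives
$$\log\cosh\Big(\gamma x_0+\sum_i\beta_ix_i\Big)=\sum_SJ_S\,x^Sx_0^{|S|}.$$
For $\omega=\pm1$, substituting $x_0=\omega x_4$ or $x_0=\omega x_1$ produces a zero-field function with the following data.

| $\alpha$ | $j$ | $j^*$ | $q$ |
|---|---|---|---|
| $(\beta_1,\beta_2,\beta_3,\beta_4+\omega\gamma)$ | $J_{12}+\omega J_{124}$ | $J_{34}+\omega J_3$ | $J_{1234}+\omega J_{123}$ |
| $(\beta_1+\omega\gamma,\beta_2,\beta_3,\beta_4)$ | $J_{12}+\omega J_2$ | $J_{34}+\omega J_{134}$ | $J_{1234}+\omega J_{234}$ |

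In both rows, $|[q]|\le2\eta$. In the first row $|[j]|\le\Delta+\eta$, so (8) gives $[j^*]=O(\Delta+\eta)$. Averaging over $\omega$ shows that $\Delta^*=O(\Delta+\eta)$. In the second row we therefore have $[j^*]=O(\Delta+\eta)$, and the exchanged form of (8) gives $[j]=O(\Delta+\eta)$.

Hence the right side of (9) is $O(\Delta^2+\eta)$ in all four cases. Average (9) over $\omega$, and move the terms containing $[J_{124}]$ or $[J_{134}]$ into the error. The two rows give, respectively,
$$\cosh(2\gamma)\,h_3h_4[J_{12}]+h_1h_2[J_{34}]=O(\Delta^2+\eta),$$
$$h_3h_4[J_{12}]+\cosh(2\gamma)\,h_1h_2[J_{34}]=O(\Delta^2+\eta).$$
The second relation implies (3), because $|h_3h_4|\le\rho|h_1h_2|$ and $\cosh2\gamma\ge1$. Multiplying it by $\cosh2\gamma$ and subtracting the first gives (4). ∎

## E Proof of Proposition 6

It suffices to show that the weights and field of each latent node agree within $C\delta$, up to a flip. The visible fields then agree within $C\delta$ as well. Indeed, $\gamma_i=F_{\{i\}}-\sum_uJ^u_{\{i\}}$, the sum has at most $nm$ terms, and each term is Lipschitz in the parameters and invariant under flips.

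**The $2\times2$ filter.** Fix a row $p$. Let $\Delta_k$ and $\Delta_k^*$ be the discrepancies in the left and right side coefficients of the latent node $(p,k)$. For $k\le M/2$, the tolerance of this node is at most $\eta_k:=\delta\rho^{(k-M)/2}$.

Diagonals and sets of size at least three lie in a single window, so their coefficients differ by at most $\eta_k$. The leftmost side is not shared, so $\Delta_1\le\eta_1$. A shared side gives $\Delta_{k+1}\le\Delta_k^*+\eta_k$. By (3),
$$\Delta_{k+1}\le\rho\Delta_k+C_1(\Delta_k^2+\eta_k).$$
Put $y_k=\rho^{M/2-k}\Delta_k$. Then $y_1\le\delta$ and
$$y_{k+1}\le y_k+C_1\big(\rho^{k-M/2}y_k^2+\delta\rho^{-k/2}\big).$$

The sums of $\rho^{k-M/2}$ and of $\rho^{-k/2}$ over $1\le k\le M/2$ are both at most $C_2=(1-\rho^{-1/2})^{-1}$. Let $Y=2+C_1C_2$, and suppose that $C_1C_2Y^2\delta\le1$. If $y_1,\dots,y_k\le Y\delta$, then
$$y_{k+1}\le\delta+C_1C_2Y^2\delta^2+C_1C_2\delta\le Y\delta.$$
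By induction, $\Delta_k\le Y\delta$ for all $k\le M/2$. By (3), also $\Delta_k^*\le C\delta$.

The same argument applies from the right, from the top and from the bottom. Thus all coefficients $J^u_S$ with $|S|\ge2$ agree within $C\delta$. Finally, apply Lemma 3 with $D=4$ and $\tau=1$ to
$$\exp\Big(\sum_{|S|\ge2}J_S^ux^S\Big)=\exp\Big(-J^u_\emptyset-\sum_iJ^u_{\{i\}}x_i\Big)\cosh\Big(\gamma_u+\sum_i\beta_{ui}x_i\Big).$$

**Larger filters.** Now $nm\ge6$. Fix $u$, write $\beta_v=\beta_{uv}$, and let $i,j$ be opposite corners of $W_u$. For a configuration $y$ of $W_u\setminus\{i,j\}$, put $z=\gamma_u+\sum_{v\ne i,j}\beta_vy_v$ and
$$R(y)=\exp\Big(4\sum_{S\supset\{i,j\}}J^u_S\,y^{S\setminus\{i,j\}}\Big).$$
Every coefficient in this sum equals $F_S$, so $R$ and $R'$ agree within $C\delta$. The exponent is $\sum_{x_i,x_j}x_ix_jf_u$, and hence
$$R=\frac{\cosh2z+\cosh2(\beta_i+\beta_j)}{\cosh2z+\cosh2(\beta_i-\beta_j)},\qquad \frac1{R-1}=\frac{\cosh2z+\cosh2(\beta_i-\beta_j)}{2\sinh2\beta_i\sinh2\beta_j}.$$
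In particular $|R-1|\ge c$, so $1/(R-1)$ also agrees within $C\delta$ for the two parameters.

Choose a third node $l\in W_u$. The difference between the values of $1/(R-1)$ at $y_l=1$ and at $y_l=-1$ is
$$\frac{\sinh2\beta_l}{\sinh2\beta_i\sinh2\beta_j}\,\sinh\Big(2\gamma_u+2\sum_{v\ne i,j,l}\beta_vy_v\Big).$$
Apply Lemma 3 with $D=nm-3\ge3$ and $\tau=-1$. It shows that $\gamma_u$ and the weights on $W_u\setminus\{i,j,l\}$ agree within $C\delta$, up to a common sign.

Whenever two of these sets intersect, their signs coincide, because $|\beta_v|\ge a$ and $\delta$ is small. As $l$ varies, the sets intersect pairwise and cover $W_u\setminus\{i,j\}$. The two choices of opposite corners give sets that cover $W_u$ and share the $nm-4$ non-corner nodes. So one sign works for all parameters of $u$. ∎

## F Proof of Theorem 7

**Lower bounds.** Take $\varepsilon_0<a$. Then two attractive parameters at $\ell_\infty$ distance more than $2\varepsilon$ also satisfy $d>2\varepsilon$, since any flip creates a difference of at least $2a$. An $\varepsilon$-accurate estimator distinguishes such parameters, so Lemma 2 applies. In the families below, latent fields are zero and visible fields take their prescribed values.

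For the $2\times2$ filter, note that
$$\varphi'(z)=\frac{(B-A)\rho^z\log\rho}{(1+\rho^z)^2}\asymp\rho^{-|z|}.$$
Let $\theta_0$ have a wall at $M/2$ in every row. For $1\le p\le N-1$, obtain $\theta_p$ by moving the wall of row $p$ to $M/2+C_3\varepsilon$, where $C_3\varepsilon_0\le1$.

This move changes $\ell_{\lfloor M/2\rfloor}$ by at least $cC_3\varepsilon$, which exceeds $2\varepsilon$ for a large constant $C_3$. So the $N$ parameters are pairwise more than $2\varepsilon$ apart. Any two of them differ in at most two rows. By (2) and the bound on $\varphi'$, their potentials differ by at most $C\varepsilon\rho^{-M/2}$. Lemma 2 gives
$$T^*(\varepsilon)\ge c\,\rho^M\log N/\varepsilon^2.$$

For a larger filter, let $\theta_0$ have all weights equal to $a$. For each latent node $u$, obtain $\theta_u$ by raising one of its weights by $3\varepsilon$, where $3\varepsilon_0\le b-a$. This gives at least $\max(2,NM/(nm))$ parameters. Their potentials differ by at most $6\varepsilon$, since $\log\cosh$ is 1-Lipschitz. Lemma 2 gives $T^*(\varepsilon)\ge c\log(NM)/\varepsilon^2$.

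**Upper bounds.** Take $\delta=c\varepsilon$. Suppose that $|\hat F_S-F_S|\le\eta_u/2$ for all $u$ and all nonempty $S\subset W_u$. Then the true parameter is a feasible output of the estimator, and by Proposition 6 every feasible output is within $\varepsilon$ of it. It remains to bound the probability that this event fails.

For a larger filter, Lemma 1 and a union bound over $O(NM)$ sets show that $C\log(NM)/\delta^2$ samples suffice.

For the $2\times2$ filter, let $T\ge C_4\rho^M\log N/\delta^2$. For $u=(p,k)$, put
$$\iota(u)=\min(\bar k,\ M-N+\bar p)\ge1.$$
Then $T\eta_u^2\ge C_4\rho^{\iota(u)}\log N$. Fix $j\ge1$. At most $2N$ latent nodes have $\bar k=j$. At most $2M$ have $M-N+\bar p=j$, and such nodes exist only if $M\le N+j$. So at most $6Nj$ nodes have $\iota(u)=j$. By Lemma 1, the failure probability is at most
$$C\sum_{j\ge1}j\,N^{1-cC_4\rho^j}.$$
For a large constant $C_4$, this is below $1/4$ for all $N\ge2$. ∎

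## G Proof of Theorem 8

Put $D_t=t(w+1)$. We show by induction that no set in $\sigma_t$ contains a latent node $u_k$ with $D_t<k<M-D_t$. Taking $k=\lfloor M/2\rfloor$ then proves the theorem. The claim holds for $t=0$.

Assume it for $t$. Let $|U|\le w$, and suppose that $u_k\in U$ with $D_{t+1}<k<M-D_{t+1}$. Each of the ranges $[D_t+2,k-1]$ and $[k+2,M-D_t-1]$ contains at least $w$ columns, while $U$ has at most $w-1$ visible nodes. So $U$ misses a column $i$ in the first range and a column $j$ in the second.

Let $V_0$ consist of all nodes except these two columns and $u_i,\dots,u_{j-1}$. By the induction hypothesis, $U\cap S\subset V_0$ for every $S\in\sigma_t$. We construct two positive parameters with the same marginal on $V_0$ and different values of $|\mathbb E x_{u_k}|$. This shows that $U\notin\sigma_{t+1}$.

Let $\theta$ have a wall at $\kappa$, a field $h>0$ on the visible columns $k$ and $k+1$, and no other fields. Obtain $\theta'$ by giving $u_i,\dots,u_{j-1}$ the weights of a wall at $\kappa'$, and by adjusting $r_{i-1}$ and $\ell_j$ as follows.

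Sum out $u_i,\dots,u_{j-1}$ using (1). The result depends on the wall only through the factor $(\cosh2\ell_i)^{s_i^2}(\cosh2r_{j-1})^{s_j^2}$. The factors involving column $i$ are now
$$e^{2r_{i-1}x_{u_{i-1}}s_i}\,(\cosh2\ell_i)^{s_i^2}\,(1+\chi s_is_{i+1}).$$
Their sum over the two spins of that column is a constant multiple of
$$1+\chi\,x_{u_{i-1}}s_{i+1}\,\frac{\cosh2\ell_i\,\sinh2r_{i-1}}{1+\cosh2\ell_i\,\cosh2r_{i-1}}.$$
For any fixed $\ell_i$, the fraction ranges over $(0,1)$ as $r_{i-1}$ ranges over $(0,\infty)$. So we can choose $r'_{i-1}>0$ to keep it unchanged. We choose $\ell'_j>0$ in the same way. Since $j\ge i+3$, the two column sums involve different factors. Hence $\theta$ and $\theta'$ have the same marginal on $V_0$, for every $h$.

As $h\to\infty$,
$$\mathbb E_\theta\,x_{u_k}\to\tanh(2\ell_k+2r_k)=\frac{\tanh2\ell_k+\chi/\tanh2\ell_k}{1+\chi},$$
and likewise for $\theta'$. This limit is positive and is not constant in $\kappa$. Suitable $\kappa,\kappa'$ and a large $h$ therefore give the required pair. ∎

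## H Proof of Theorem 9

We perturb only the first row of latent nodes. For $u_k$, let $X=\beta_1x_1+\beta_2x_2$ be the input from its left side, and $Y=\beta_3x_3+\beta_4x_4$ the input from its right side. Put
$$P_k=\sinh2\beta_1\sinh2\beta_2,\qquad Q_k=\sinh2\beta_3\sinh2\beta_4.$$
Define $Z_1=0$ and $Z_{k+1}=Z_k+\log(Q_k/P_k)$, and let $v_k=e^{Z_k}/P_k$. Choose the direction $\dot\beta$ given at $u_k$ by
$$\dot\beta_1\pm\dot\beta_2=v_k\sinh2(\beta_1\pm\beta_2),\qquad \dot\beta_3\pm\dot\beta_4=-v_k\sinh2(\beta_3\pm\beta_4).$$

Then $\dot X=v_k\sinh2X$ and $\dot Y=-v_k\sinh2Y$ at every configuration. The derivatives of $\tanh X$ and $\tanh Y$ are $2v_k\tanh X$ and $-2v_k\tanh Y$, so $\tanh X\tanh Y$ has derivative zero. By (5),
$$\dot f_{u_k}=v_k(\cosh2X-\cosh2Y)=e^{Z_k}x_1x_2-e^{Z_{k+1}}x_3x_4+\text{const}.$$
The sum over $k$ telescopes, and hence
$$\dot\beta^\top I(\theta)\dot\beta=\operatorname{Var}(\dot F)\le4e^{2\max(Z_1,Z_M)}.$$
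On the other hand, $\|\dot\beta\|_2\ge c\,e^{\max_{k\le M}Z_k}$, since $Z$ has bounded steps. Therefore
$$\lambda_{\min}(I(\theta))\le Ce^{-2\Xi},\qquad \Xi=\max_{k\le M}Z_k-\max(Z_1,Z_M).$$

The steps of $Z$ are independent, identically distributed, symmetric and bounded, with positive variance. By Donsker's theorem, $\Xi/\sqrt M$ converges in law to a positive multiple of
$$\max_{0\le t\le1}\mathcal B_t-\max(\mathcal B_0,\mathcal B_1),$$
where $\mathcal B$ is a Brownian motion. Almost surely, $\mathcal B$ does not attain its maximum at an endpoint, so this limit is positive. The theorem follows. ∎

## I Proof of Lemma 10

For the lower bound, use the second family of Appendix F with all latent fields equal to $g_0$.

For the upper bound, use the estimator of Section 4.2 with the uniform tolerance $\eta_u=\delta$. In the notation of Appendix E, we have $\Delta_1\le\delta$. By (4),
$$\Delta_{k+1}\le C_5(\Delta_k^2+\delta),$$
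where $C_5\ge1$ depends also on $g_0$. If $4C_5^2\delta\le1$, induction gives $\Delta_k\le2C_5\delta$ for all $k$, and then $\Delta_k^*=O(\delta)$. The same holds along columns. Lemma 3 gives $d(\theta,\theta')=O(\delta)$ as in Appendix E. Lemma 1 and a union bound over $O(NM)$ sets complete the proof. ∎
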